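# The Minimax Regret of Multi-User Bandits with Hidden Loadings and Adaptive Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform serves $N$ returning users with $K$ arms over $T$ rounds. Rewards follow a linear factor model: each user has a fixed loading in $\mathbb R^d$, and each arm has a factor that may change in response to past recommendations. When the loadings are observed, regret $\tilde O(\sqrt{dKT})$ is attainable. We determine the regret when they are hidden. For $N\le K$ and every sufficiently large constant $d$, the minimax regret is
$$\min\{T,\;K^{1/3}T^{2/3},\;\sqrt{NKT}\},$$
up to logarithms and a factor $N^{O(1/\sqrt d)}$. Hiding the loadings therefore changes the exponent of the horizon, and at long horizons it removes almost all the benefit of pooling users. The upper bound uses synthetic controls with unknown weights and needs no incoherence or conditioning assumption. The lower bound conceals a single direction of the loading space in a Ruzsa–Szemerédi graph.

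## I. Introduction

Recommender systems pool data because the preferences of many users are explained by a few latent characteristics. A user's characteristics are fairly stable. The appeal of an item is not: it moves with fashion, with its creator's effort, and with the exposure that the platform has already given it. The linear factor model behind synthetic control methods [1], [2] captures this situation. The reward of user $j$ from arm $a$ at time $t$ is $\langle x_j,\theta_{t,a}\rangle$, where the *loading* $x_j$ is fixed and unobserved and the *factor* $\theta_{t,a}$ varies.

Bandit theory has treated the two halves of this model separately. With observed loadings and adversarial factors, the regret is $\tilde O(\sqrt{dKT})$ [3]. With hidden loadings and constant factors, the problem is a low-rank bandit [4]–[6]. There, pooling yields $\sqrt T$ regret with a polynomially smaller coefficient than independent learning, at least for well-conditioned incoherent matrices [6]. The target rate in that literature is $\tilde O(\sqrt{\mathrm{poly}(d)(N+K)T})$.

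What is the regret in the full model? To our knowledge, nothing was known between this target and the $\tilde O(\sqrt{NKT})$ regret of running a separate algorithm for each user. Three issues stand in the way.

*Issue (1):* There is no fixed matrix to complete. A direction of the loading space may also matter for regret while being too weak to estimate.

*Issue (2):* The factors can react to the exploration. Once the platform assigns some users to test an arm, the environment sees who they are.

*Issue (3):* With observed loadings, data from arms that users plausibly like are enough to evaluate all relevant counterfactuals. It is unclear whether such data suffice when the loadings are hidden.

We resolve these issues as follows.

- For issue (1), we use synthetic control relations involving at most $d$ donors. Each has a short description, which limits how long it can remain an unexploited source of prediction error.
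- For issue (2), donors come from random queues that need to be representative only of the loadings. The loadings cannot react. This gives regret $\tilde O(d^{4/3}(N+K)^{1/3}T^{2/3})$.
- For issue (3), we prove that such data do not suffice. A policy must pay for arms that it knows to be bad, and the exponent $2/3$ cannot be improved.

Section II gives the background and Section III states the model and results. Sections IV and V present and analyze the algorithm, and Section VI gives the lower bound. Conclusions and related works follow in Sections VII and VIII. Proofs are collected in Section IX.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. The relations $\lesssim$ and $\gtrsim$ hide absolute constants.

### A. Independent learning

Against an adaptive adversary with rewards in $[0,1]$, anytime Exp3 has pseudo-regret at most $2\sqrt{nK\ln K}$ after $n$ rounds [7, Theorem 3.1]. Run one copy per user, condition on the arrival sequence, and apply Cauchy–Schwarz. The total regret is at most
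$$2\sqrt{NKT\ln K}.\tag{1}$$

### B. Synthetic controls

If $x_j=\sum_i w_ix_i$, then user $j$'s reward is the same combination of the *donors'* rewards, for every arm and at every time. Few donors with small weights always suffice.

**Lemma 1** (Barycentric spanners [8]). *A finite family of vectors spanning at most $d$ dimensions has a subfamily of size at most $d$ that represents every member with coefficients in $[-1,1]$.*

## III. The main model

### A. Rewards model and objective

An *environment* fixes a subspace $U\subseteq\mathbb R^N$ of dimension at most $d$, the column space of the loading matrix. The learner does not know $U$. Each round $t\in[T]$ proceeds as follows.

1. The environment chooses $M_t\in[0,1]^{N\times K}$ with every column in $U$. It may use private randomness and all earlier users, arms and rewards.
2. A user $j_t$ is drawn uniformly from $[N]$, independently of everything so far, and shown to the learner.
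3. The learner chooses $a_t\in[K]$ and observes $Y_t\in[0,1]$ with conditional mean $M_t(j_t,a_t)$.

This is the protocol of [3], with the user's identity observed in place of the context vector. The regret against an assignment $\pi:[N]\to[K]$ is
$$\mathbb E\sum_{t=1}^T\big(M_t(j_t,\pi(j_t))-M_t(j_t,a_t)\big).$$
Let $\mathcal R=\mathcal R(N,K,d,T)$ be the infimum over policies of its supremum over environments and assignments. We assume $K,T\ge2$.

### B. Minimax regret

Put $m=\min\{N,K\}$ and
$$\Phi=\min\{T,\;K^{1/3}T^{2/3},\;\sqrt{mKT}\}.$$

**Theorem 1** (Upper bound). *For all $N,K,d,T$,*
$$\mathcal R\lesssim\min\Big\{T,\;(d\ln T)^{4/3}(N+K)^{1/3}T^{2/3},\;\sqrt{NKT\ln K}\Big\}.$$

**Theorem 2** (Lower bound). *Let $k$ be a positive integer. The following hold even when $Y_t=M_t(j_t,a_t)$.*

*(a) If $d\ge k+3$ and $m\ge3k^k$, then*
$$\mathcal R\gtrsim\min\Big\{T,\;k^{-1}K^{1/3}T^{2/3},\;e^{k/16}\sqrt{KT}\Big\}.$$

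*(b) If $k\ge4$, $d\ge1+(k+2)(k+3)/2$ and $m\ge2^k$, then*
$$\mathcal R\ge16^{-k}\,m^{-4/k}\,\Phi .$$

Suppose $N\le K$. Part (b) then matches Theorem 1 at every horizon, with the loss stated in the abstract. If $d$ is a sufficiently large multiple of $\log N$, choosing $k$ of order $\sqrt{\log N}$ reduces that loss to $2^{O(\sqrt{\log N})}$. Part (a) matches Theorem 1 up to $\mathrm{poly}(d,\log T)$ whenever $T\le Ke^{3k/8}$.

*Remark.* Take $N=K=3k^k$, $d=k+3$ and $T=\lfloor Ke^{3k/8}\rfloor$ in part (a). It follows that no guarantee of the form $\mathrm{poly}(d,\log(NKT))\,(N+K)^{1-\alpha}T^\alpha$ holds with $\alpha<2/3$. By part (b), independent learning is optimal up to the stated losses once $N\le K$ and $T\ge N^3K$.

For comparison, we record the rate of [3] in a form with no assumption on the geometry of the loadings.

**Proposition 1** (Known loadings). *If $U$ is given to the learner, the minimax regret is at most $\sqrt{dKT(\ln K)/2}$.*

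## IV. Donor-queue algorithm

The learner first replaces $Y_t$ by a Bernoulli variable with mean $Y_t$, which we again call $Y_t$. We then use the standard passage from Bayesian to worst-case regret [9], [10]. Write $\omega$ for a pair consisting of an environment and an assignment $\pi$.

**Lemma 2.** *Suppose that for every finitely supported prior on $\omega$, some policy has prior-averaged regret at most $B$. Then a single randomized policy has regret at most $B$ for every $\omega$.*

Given a prior, the algorithm mixes posterior sampling with two kinds of exploration. The first lets all users sample arms from a common distribution. The second makes each arm's early queue members sample that arm repeatedly.

**Algorithm 1: Donor-Queue Sampling.** The inputs are a prior and $\gamma\in(0,1/2]$.

1. For each arm $a$, independently draw a uniform ordering of the users. Let $\sigma_a(i)\in[N]$ be the position of user $i$, and put
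$$\lambda(i,a)=\frac{1/\sigma_a(i)}{\sum_b1/\sigma_b(i)}.$$
2. In round $t$, let $F_t$ consist of the orderings and the triples $(j_s,a_s,Y_s)$ for $s<t$. Compute
$$q_t(i,a)=\Pr(\pi(i)=a\mid F_t),\qquad \bar q_t(a)=\frac1N\sum_iq_t(i,a).$$
3. Draw $a_t$ from $p_t(j_t,\cdot)$, where
$$p_t(i,a)=(1-\gamma)q_t(i,a)+\frac\gamma2\bar q_t(a)+\frac\gamma2\lambda(i,a).\tag{2}$$

## V. Analysis of the algorithm

We may assume $d\le N$ and $T\ge N+K$, since Theorem 1 is trivial at smaller horizons. Put $\Lambda=\ln T$.

**Loadings.** Apply Lemma 1 to the coordinate functionals on $U$. This gives $x_j\in[-1,1]^d$, depending only on $U$, such that
$$M_t(j,a)=\langle x_j,\theta_{t,a}\rangle,\qquad\theta_{t,a}\in[0,1]^d .$$
The coordinates of $\theta_{t,a}$ are the rewards of the selected users, padded with zeros if necessary.

**Donors.** Let $\ell_j$ be the least $\ell\ge1$ such that $x_j$ is a combination, with coefficients in $[-1,1]$, of the loadings of at most $d$ of the first $\ell$ users in the queue of arm $\pi(j)$. It exists because $j$ itself is in that queue.

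Fix such a combination and round its coefficients toward zero to multiples of $T^{-2}$. Call the result $w_j\in\mathbb R^N$, and set
$$v_j=e_j-w_j,\qquad D_j=\{j\}\cup\operatorname{supp}(w_j),\qquad \zeta_j=(\pi(j),w_j).$$
For every $t$ and $a$,
$$|v_j^\top M_t(\cdot,a)|\le1/T,\qquad\|w_j\|_2^2\le d,\qquad\|v_j\|_2^2\le4d.\tag{3}$$

Let $W=\max_i\sum_a1/\sigma_a(i)$. Every $i\in\operatorname{supp}(w_j)$ satisfies
$$p_t(i,\pi(j))\ge\frac{\gamma}{2\ell_jW}.\tag{4}$$
Let $J$ be a uniform user independent of everything else, and put $A=\pi(J)$. The next lemma says that a typical user's donors sample the relevant arm often.

**Lemma 3.** $\kappa:=\mathbb E[\ell_JW]\lesssim d(1+K/N)\Lambda^2$.

**Forecasts.** Define
$$\bar M_t=\mathbb E[M_t\mid F_t],\qquad M_t^Z=\mathbb E[M_t\mid Z,F_t],\qquad \|B\|_{t,i}^2=\sum_ap_t(i,a)B(i,a)^2 .$$
Side information can improve the forecasts only in proportion to its description length. We need a version of this principle [11] in which the side information grows over time.

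**Lemma 4.** *Let $Z_t$ be a function of $(\omega,F_t)$, with $Z_0$ constant. Suppose that, given $F_t$ and $Z_{t-1}$, the variable $Z_t$ takes at most $e^{h_t}$ values, where $h_t$ is a function of $F_t$. Then*
$$\sum_t\mathbb E\sum_i\|M_t^{Z_t}-\bar M_t\|_{t,i}^2\le\frac N2\sum_t\mathbb Eh_t .$$

Each $\zeta_j$ takes at most $K(N(2T^2+1))^d$ values. Write $M_t^{\zeta_J}$ for $M_t^{\zeta_j}$ evaluated at $j=J$. Applying Lemma 4 to each $j$ and averaging gives
$$\alpha_t:=\mathbb E\sum_i\|M_t^{\zeta_J}-\bar M_t\|_{t,i}^2,\qquad\sum_t\alpha_t\lesssim Nd\Lambda.\tag{5}$$

The matrix $\bar M_t$ averages over different subspaces and can have full rank. It is nevertheless close to a low-rank matrix on the rows that matter, even if a few users serve as donors for everyone.

**Lemma 5.** *Let $r=d(\lceil\log_2N\rceil+1)$. There are matrices $\hat M_t$, determined by $F_t$ and of rank at most $r$, such that*
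$$\beta_t:=\mathbb E\sum_{i\in D_J}\|\hat M_t-\bar M_t\|_{t,i}^2\qquad\text{satisfies}\qquad\sum_t\beta_t\lesssim Nd^2\Lambda^2 .$$

The key step is the next lemma. The donors make their own rewards on arm $A$ predictable. The common distribution $\bar q_t$ checks that the forecast respects the relation between $J$ and those donors on a typical arm. Low rank transfers this check to the particular arm $A$.

**Lemma 6.** *The prior-averaged regret in round $t$ is at most*
$$\gamma+C\sqrt{\frac{d(\kappa+r)(\alpha_t+\beta_t)}{\gamma}}+\frac{C\sqrt r}{T},$$
*where $C$ is an absolute constant.*

Summing over $t$ and tuning $\gamma$ yields Theorem 1.

## VI. The cost of hidden loadings

The lower bound starts from a known low-rank penalty, which divides user–arm pairs into cheap and expensive ones. One further direction, the indicator of a hidden set of users, carries a drift on a hidden set of arms. Few cheap pairs are exposed to this drift.

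**Definition 1.** A *$(d,\delta,D,g)$-design* consists of finite sets $\mathcal X,\mathcal Y,V$, a penalty $\Gamma:\mathcal X\times\mathcal Y\to\{0\}\cup[g,1]$, and, for each $v\in V$, a set $S_v\subseteq\mathcal X$ and an injection $f_v:S_v\to\mathcal Y$, such that:

1. The constant function and the functions $\Gamma(\cdot,y)$ span at most $d-1$ dimensions.
2. $|S_v|\ge\delta|\mathcal X|$, and $\Gamma(x,f_v(x))=0$ for all $x\in S_v$.
3. Each pair with $\Gamma(x,y)=0$ lies in $S_v\times f_v(S_v)$ for at most $|V|/D$ values of $v$.

**Lemma 7.** *Suppose such a design exists with $|\mathcal X|\le N$ and $|\mathcal Y|<K$. Put $K'=K|\mathcal X|/(2|\mathcal Y|)$. Then*
$$\mathcal R\ge\frac{\delta}{128}\min\Big\{T,\;(gK')^{1/3}T^{2/3},\;\sqrt{\delta DK'T}\Big\}.$$

In the proof, each hidden arm has a sign, and its drift is proportional to that sign minus its current posterior mean. Averaged over the signs, the observations have exactly the same law for every $v$, so the learner never finds out where to look. It can exhaust the drift only by spreading its pulls over the cheap pairs or by paying for expensive ones.

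**Lemma 8.** *For all positive integers $k$ and $b$, the following designs exist.*

*(a) A $(k+3,\;1/8,\;e^{k/8},\;k^{-3})$-design with $|\mathcal X|=k^k$ and $|\mathcal Y|=(k+1)^k$.*

*(b) With $B=kb^2$, a $\big(1+(k+2)(k+3)/2,\;1/B,\;b^k/B,\;(4B)^{-2}\big)$-design with $|\mathcal X|=b^k$ and $|\mathcal Y|=(2b-1)^k$.*

Theorem 2 follows by substitution.

## VII. Conclusions

When arms are at least as numerous as users, hiding the loadings changes the regret from order $\sqrt{KT}$ to order $\min\{T,K^{1/3}T^{2/3},\sqrt{NKT}\}$, up to the losses in Theorems 1 and 2. A single unknown direction of the loading space is enough to cause this change.

The results have three limitations. The lower bound uses factors that react to past recommendations, so it does not determine the rate for constant or oblivious factors. For $N>K$, the bounds differ by a further factor of at most $\sqrt{N/K}$. Finally, the policy comes from a minimax argument, and we make no claim of computational efficiency.

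## VIII. Related works

For a constant reward matrix, [4] obtains $T^{2/3}$ regret under incoherence and conditioning assumptions, and $\sqrt T$ regret in rank one. The general low-rank bound in [5] is $\tilde O((N+K)^{1/(3d+2)}T^{(3d+1)/(3d+2)})$. Under uniform arrivals, Theorem 1 lowers this exponent to $2/3$ for every rank while allowing moving factors. In [6], the regret is $\tilde O(d^{5/4}(N+K)^{3/4}\sqrt T)$ for well-conditioned incoherent matrices with $N$ comparable to $K$. Theorem 2(b) rules out that rate in our model. Clustered users are studied in [5], [12].

For adversarial rewards, [3] assumes observed contexts, [13] studies cooperating agents with identical losses, and [14] studies low-rank losses under full information.

Synthetic controls have been connected to online regression [15] and to adaptive experiments on one treated unit [16]. Representing a user's reward through $d$ donors who pull the arm frequently appears in [17], for stationary rewards and with weights supplied by an oracle. Combining row weights with column weights, as the proof of Lemma 6 implicitly does, is familiar from synthetic difference-in-differences [18].

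The information and decoupling arguments build on [11], and Lemma 3 uses a random sampling argument in the style of [19]. The designs adapt constructions of graphs with large induced matchings [20]. Part (a) of Lemma 8 follows the grid construction of [21], and part (b) uses the sphere geometry of [22], [23]. What we add is their realization through low-rank penalties and the reduction to regret. A drift proportional to a secret minus its public estimate is the device by which the insider in [24] trades unnoticed.

## References

[1] A. Abadie, A. Diamond, and J. Hainmueller, "Synthetic control methods for comparative case studies," *JASA*, 2010.

[2] A. Agarwal, D. Shah, and D. Shen, "Synthetic interventions," arXiv:2006.07691.

[3] G. Neu and J. Olkhovskaya, "Efficient and robust algorithms for adversarial linear contextual bandits," *COLT*, 2020.

[4] P. Jain and S. Pal, "Online low rank matrix completion," *ICLR*, 2023.

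[5] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," *NeurIPS*, 2023.

[6] Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere, "Low-rank bandits via tight two-to-infinity singular subspace recovery," *ICML*, 2024.

[7] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.*, 2012.

[8] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *JCSS*, 2008.

[9] S. Bubeck, O. Dekel, T. Koren, and Y. Peres, "Bandit convex optimization: $\sqrt T$ regret in one dimension," *COLT*, 2015.

[10] T. Lattimore and C. Szepesvári, "An information-theoretic approach to minimax regret in partial monitoring," *COLT*, 2019.

[11] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

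[12] C. Lu and Z. Zhang, "Optimal online regret for context-lumpable bandits," arXiv:2610.18258.

[13] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," *COLT*, 2016.

[14] E. Hazan, T. Koren, R. Livni, and Y. Mansour, "Online learning with low rank experts," *COLT*, 2016.

[15] J. Chen, "Synthetic control as online linear regression," *Econometrica*, 2023.

[16] V. Farias, C. Moallemi, T. Peng, and A. Zheng, "Synthetically controlled bandits," arXiv:2202.07079.

[17] E. H. Kang and P. R. Kumar, "Bounded (O(1)) regret recommendation learning via synthetic controls oracle," arXiv:2301.12571.

[18] D. Arkhangelsky, S. Athey, D. Hirshberg, G. Imbens, and S. Wager, "Synthetic difference-in-differences," *Amer. Econ. Rev.*, 2021.

[19] K. Clarkson and P. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, 1989.

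[20] I. Ruzsa and E. Szemerédi, "Triple systems with no six points carrying three triangles," *Colloq. Math. Soc. János Bolyai*, 1978.

[21] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky, "Monotonicity testing over general poset domains," *STOC*, 2002.

[22] F. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *PNAS*, 1946.

[23] N. Alon, A. Moitra, and B. Sudakov, "Nearly complete graphs decomposable into large induced matchings and their applications," *STOC*, 2012.

[24] A. Kyle, "Continuous auctions and insider trading," *Econometrica*, 1985.

## IX. Proofs

### Proof of Lemma 2

With binary observations, the set $\mathcal P$ of deterministic policies is finite. Each $\omega$ defines a regret vector in $[-T,T]^{\mathcal P}$.

A randomized policy is a mixture of deterministic ones. The hypothesis therefore says that every point in the convex hull of the regret vectors has a coordinate at most $B$. The hull is thus disjoint from the open orthant $(B,\infty)^{\mathcal P}$.

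A hyperplane separating the two sets has a nonzero, nonnegative normal. After normalization, this normal is a distribution on $\mathcal P$ whose regret is at most $B$ for every $\omega$. ∎

### Proof of Lemma 3

Condition on $\omega$. The queue of $\pi(J)$ is a uniform ordering independent of $J$. Fix $1\le\ell<N$.

If $J$ is among the first $\ell$ users, then $\ell_J\le\ell$. Otherwise, condition on the set formed by those users and $J$. The user $J$ is uniform in this set of size $\ell+1$. The event $\ell_J>\ell$ requires $J$ to belong to the subfamily that Lemma 1 selects from the set. Hence $\Pr(\ell_J>\ell)\le d/(\ell+1)$, and
$$\mathbb E\ell_J\le dH_N,\qquad H_N=\sum_{\ell=1}^N1/\ell .$$

For fixed $i$, the sum $\sum_a1/\sigma_a(i)$ has independent terms in $[0,1]$ and mean $\mu=KH_N/N$. Its exponential moment is at most $e^{(e-1)\mu}$. Markov's inequality and a union bound give
$$\Pr(W>2\mu+3\Lambda)\le NT^{-3}\le T^{-2}.$$
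Since $\ell_JW\le NK\le T^2$ always holds, $\kappa\le dH_N(2\mu+3\Lambda)+1$. ∎

### Proof of Lemma 4

Let $I_t=H(Z_t\mid F_t)-H(Z_t\mid F_{t+1})$ be the conditional mutual information between $Z_t$ and $(j_t,a_t,Y_t)$. The assumption gives
$$H(Z_t\mid F_t)\le H(Z_{t-1}\mid F_t)+\mathbb Eh_t .$$
Telescoping yields $\sum_tI_t\le\sum_t\mathbb Eh_t$.

Given $F_t$, the pair $(j_t,a_t)$ is independent of $(\omega,M_t)$ and equals $(i,a)$ with probability $p_t(i,a)/N$. At that pair, $Y_t$ is Bernoulli with mean $\bar M_t(i,a)$. Given $Z_t$ as well, its mean is $M_t^{Z_t}(i,a)$. Pinsker's inequality gives
$$I_t\ge\frac2N\,\mathbb E\sum_i\|M_t^{Z_t}-\bar M_t\|_{t,i}^2 .\qquad∎$$

### Proof of Lemma 5

Put $\nu_t(i)=\Pr(i\in D_J\mid F_t)$. This is a martingale in $t$, with
$$1/N\le\nu_t(i)\le1,\qquad\sum_i\nu_t(i)\le d+1 .$$
For $k=0,\dots,\lceil\log_2N\rceil$, define the increasing sets
$$R_{k,t}=\Big\{i:\max_{s\le t}\nu_s(i)\ge2^{-k}\Big\},\qquad R_{k,0}=\emptyset .$$
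Doob's maximal inequality gives $\mathbb E|R_{k,T}|\le2^k(d+1)$.

Round $x_i$ coordinatewise to a vector $\tilde x_i\in[-1,1]^d$ of multiples of $T^{-2}$. Let $Z_{k,t}=(\tilde x_i)_{i\in R_{k,t}}$. Lemma 4 applies with $h_t=|R_{k,t}\setminus R_{k,t-1}|\,d\ln(2T^2+1)$ and gives
$$\sum_t\mathbb E\sum_i\|M_t^{Z_{k,t}}-\bar M_t\|_{t,i}^2\lesssim2^kNd^2\Lambda.\tag{6}$$

Assign row $i$ to the class $k$ for which $2^{-k}\le\nu_t(i)<2^{1-k}$, and set
$$\tilde M_t(i,a)=\big\langle\tilde x_i,\;\mathbb E[\theta_{t,a}\mid Z_{k,t},F_t]\big\rangle .$$
The rows in one class span at most $d$ dimensions, so $\operatorname{rank}\tilde M_t\le r$.

Since $i\in R_{k,t}$, the conditioning determines $\tilde x_i$. Therefore $|\tilde M_t(i,a)-M_t^{Z_{k,t}}(i,a)|\le dT^{-2}\le1/T$. It follows that
$$\sum_i\nu_t(i)\|\tilde M_t-\bar M_t\|_{t,i}^2\le\sum_k2^{2-k}\sum_i\|M_t^{Z_{k,t}}-\bar M_t\|_{t,i}^2+\frac{2(d+1)}{T^2}.\tag{7}$$

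Given $F_t$, the matrix $\tilde M_t$ has finitely many possible values. Let $\hat M_t$ be one that minimizes the left side of (7). It is determined by $F_t$, so
$$\beta_t=\mathbb E\sum_i\nu_t(i)\|\hat M_t-\bar M_t\|_{t,i}^2 ,$$
and this is at most the expectation of (7). Sum over $t$ and apply (6) to each of the $O(\Lambda)$ classes. ∎

### Proof of Lemma 6

We drop the index $t$ from matrices, distributions and norms, and write $w=w_J$ and $v=v_J$.

Given $F_t$, the pair $(J,A)$ has law $q(j,a)/N$. By (2), the learner's expected reward is at least $\mathbb E\bar M(J,A)-\gamma$. Since $\zeta_j$ contains $\pi(j)$, the comparator's expected reward is $\mathbb EM^{\zeta_J}(J,A)$. It remains to bound $\mathbb E(M^{\zeta_J}-\bar M)(J,A)$.

Set
$$\Delta=M^{\zeta_J}-\hat M,\qquad\xi=\sum_{i\in D_J}\|\Delta\|_i^2 .$$
Then $\mathbb E\xi\le2\alpha_t+2\beta_t$. Because $e_J=w+v$,
$$(M^{\zeta_J}-\bar M)(J,A)=(\hat M-\bar M)(J,A)+w^\top\Delta(\cdot,A)+v^\top M^{\zeta_J}(\cdot,A)-v^\top\hat M(\cdot,A).\tag{8}$$

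*First term.* We have $q\le2p$ and $J\in D_J$. The second moment of this term is therefore at most $2\beta_t$.

*Second term.* By (3), (4) and Cauchy–Schwarz,
$$|w^\top\Delta(\cdot,A)|\le\sqrt{2d\,\ell_JW\,\xi/\gamma}.$$
Its expectation is at most $\sqrt{2d\kappa\,\mathbb E\xi/\gamma}$.

*Third term.* The variable $\zeta_j$ determines $v_j$. Taking conditional expectations in (3) shows that every entry of $v^\top M^{\zeta_J}$ has absolute value at most $1/T$.

*Fourth term.* Condition on $F_t$. Write $\hat M(\cdot,a)=P\phi_a$ with $P\in\mathbb R^{N\times r}$ and $\phi_a\in\mathbb R^r$. Let $\Sigma=\sum_a\bar q(a)\phi_a\phi_a^\top$, with pseudoinverse $\Sigma^+$.

The arm $A$ has law $\bar q$. Hence $\phi_A$ lies in the range of $\Sigma$ almost surely, and $\mathbb E[\phi_A^\top\Sigma^+\phi_A\mid F_t]\le r$. Pointwise,
$$|v^\top\hat M(\cdot,A)|^2\le(\phi_A^\top\Sigma^+\phi_A)\sum_a\bar q(a)\big(v^\top\hat M(\cdot,a)\big)^2 .$$

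Now use $v^\top\hat M=v^\top M^{\zeta_J}-v^\top\Delta$, the bound on the third term, $\|v\|_2^2\le4d$, and $\bar q(a)\le2p(i,a)/\gamma$. They give
$$\sum_a\bar q(a)\big(v^\top\hat M(\cdot,a)\big)^2\le\frac2{T^2}+\frac{16d\,\xi}\gamma .$$
By Cauchy–Schwarz, which needs no independence between $v$ and $A$,
$$\mathbb E|v^\top\hat M(\cdot,A)|\le\sqrt{r\big(2T^{-2}+16d\,\mathbb E\xi/\gamma\big)} .$$

Substituting the four bounds into (8) proves the lemma. ∎

### Proof of Theorem 1

Lemma 3 gives $d(\kappa+r)\lesssim d^2(1+K/N)\Lambda^2$. Equation (5) and Lemma 5 give $\sum_t(\alpha_t+\beta_t)\lesssim Nd^2\Lambda^2$. By Lemma 6 and Cauchy–Schwarz, the prior-averaged regret is at most a constant times
$$\gamma T+d^2\Lambda^2\sqrt{(N+K)T/\gamma}.$$

Take $\gamma=(d\Lambda)^{4/3}((N+K)/T)^{1/3}$ if this is at most $1/2$. Otherwise the trivial bound $T$ is already of the required order. Lemma 2 removes the prior, and (1) supplies the remaining term of the minimum. ∎

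### Proof of Proposition 1

The proof of Lemma 2 applies unchanged to the environments with a given $U$. Run Algorithm 1 with $\gamma=0$, for which Lemma 4 remains valid. The regret in round $t$ is $\mathbb E\,G(J,A)$, where $G=M_t^{\pi(J)}-\bar M_t$.

Every column of $G$ lies in $U$. With $\Sigma_a=N^{-1}\sum_iq_t(i,a)x_ix_i^\top$, we therefore have, almost surely,
$$G(J,A)^2\le(x_J^\top\Sigma_A^+x_J)\cdot\frac1N\sum_i\|G\|_{t,i}^2 .$$
The first factor has conditional mean $\sum_a\operatorname{tr}(\Sigma_a^+\Sigma_a)\le dK$. By Lemma 4, the expectations of the second factor sum over $t$ to at most $(\ln K)/2$. Cauchy–Schwarz completes the proof. ∎

### Proof of Lemma 7

*Users and arms.* Assign types in $\mathcal X$ to the users as evenly as possible. Each type $x$ then arrives with probability $\rho(x)\ge1/(2|\mathcal X|)$.

Let $L=\lfloor(K-1)/|\mathcal Y|\rfloor\ge1$. Since $K\le(L+1)|\mathcal Y|$, we have $L|\mathcal X|\ge K'$. Label $L|\mathcal Y|$ of the arms by pairs $(y,c)\in\mathcal Y\times[L]$. The penalty of arm $(y,c)$ for type $x$ is $\Gamma(x,y)$. The remaining arms, of which there is at least one, are *safe* and have penalty zero.

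*Environments.* Fix $\varepsilon\in(0,1/8]$ and $h=(v,c)\in V\times[L]$. Call the arms $a(x)=(f_v(x),c)$, for $x\in S_v$, *marked*. A user–arm pair is *live* if the user's type is in $S_v$ and the arm is marked. Each marked arm $a$ has a sign $s_a\in\{-1,1\}$ and a state with initial value $\mu_{1,a}=0$.

In round $t$, the environment independently draws a fair bit $z_{t,0}$ and, for each marked arm, a bit
$$z_{t,a}\sim\mathrm{Bernoulli}\big(\tfrac12+\varepsilon(s_a-\mu_{t,a})\big).$$
The reward of a pair is
$$\tfrac12(1-\text{penalty})+\tfrac12z,$$
where $z=z_{t,a}$ for live pairs and $z=z_{t,0}$ for all others.

If the learner pulls a live pair with arm $a$, the environment sets
$$\mu_{t+1,a}=\mu_{t,a}+2\varepsilon(2z_{t,a}-1)(1-\mu_{t,a}^2).\tag{9}$$
All other states stay unchanged. The states remain in $(-1,1)$, so the bits are well defined.

Every column lies in the span of the constant function, the penalty columns and the indicator of $S_v$. This is a fixed space of dimension at most $d$.

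The comparator assigns $a(x)$ to users of type $x\in S_v$ when $s_{a(x)}=1$. It assigns a safe arm to all other users.

*The observations do not depend on $h$.* Fix a policy and draw the signs independently and uniformly. We claim that, given $h$ and the history before round $t$, the signs are independent with means $\mu_{t,a}$.

Suppose this holds in round $t$. The bit of a live pair is then fair given the history, because $s_a-\mu_{t,a}$ has conditional mean zero. The likelihood of observing $z$ is
$$\tfrac12\big(1+2\varepsilon(2z-1)(s_a-\mu_{t,a})\big).$$
It involves only $s_a$, so independence is preserved, and Bayes' rule gives exactly (9). Any other pull reveals a fair bit independent of the signs. The claim follows by induction.

The history consequently has the law $\mathbb P_0$ obtained when all bits are fair. This law depends on neither $h$ nor $\varepsilon$.

*Regret.* Let $n_0$ be the expected number of pulls with positive penalty under $\mathbb P_0$. The learner's expected total reward is at most $3T/4-gn_0/2$.

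For type $x\in S_v$ and $a=a(x)$, the comparator's expected reward given the history is
$$\frac34+\frac{1+\mu_{t,a}}2\cdot\frac{\varepsilon(1-\mu_{t,a})}2=\frac34+\frac\varepsilon4(1-\mu_{t,a}^2).$$
For all other types it is $3/4$.

Let $n_h$ be the expected number of live pulls under $\mathbb P_0$. Each state is a martingale that moves only at a live pull of its arm, and then by at most $2\varepsilon$. Thus $\sum_a\mathbb E_0\mu_{t,a}^2\le4\varepsilon^2n_h$. The regret, averaged over the signs, is at least
$$\frac{\varepsilon T}{8|\mathcal X|}\big(\delta|\mathcal X|-4\varepsilon^2n_h\big)+\frac{gn_0}2.\tag{10}$$

Now average over $h$. A pair with zero penalty is live for at most a fraction $1/(DL)$ of the values of $h$. Any other pair is live for at most a fraction $1/L$. Since $\mathbb P_0$ does not depend on $h$, the average of $n_h$ is at most $(T/D+n_0)/L$.

As $n_0$ does not depend on $\varepsilon$, we may choose
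$$\varepsilon=\min\left\{\frac18,\;\sqrt{\frac{\delta K'}{8(T/D+n_0)}}\right\}.$$
The average of (10) is then at least $\varepsilon\delta T/16+gn_0/2$. There are three cases.

- If $\varepsilon=1/8$, this is at least $\delta T/128$.
- If $\varepsilon<1/8$ and $n_0\le T/D$, it is at least $(\delta/64)\sqrt{\delta DK'T}$.
- If $\varepsilon<1/8$ and $n_0>T/D$, it is at least
$$\frac{\delta^{3/2}T\sqrt{K'}}{64\sqrt{n_0}}+\frac{gn_0}2\ge\frac\delta{21}(gK')^{1/3}T^{2/3},$$
using $u+u'\ge u^{2/3}(u')^{1/3}$.

Some fixed choice of $h$ and of the signs attains this average. That choice specifies one environment and one comparator. ∎

### Proof of Lemma 8

In both parts, $f_v(x)=x+v$.

*(a)* Take $\mathcal X=\{0,\dots,k-1\}^k$, $\mathcal Y=\{0,\dots,k\}^k$, $V=\{0,1\}^k$, and
$$\Gamma(x,y)=k^{-3}\sum_{i=1}^k(y_i-x_i)(y_i-x_i-1).$$
Each summand is an integer in $[0,k^2]$, and $\Gamma$ vanishes exactly when $y-x\in\{0,1\}^k$. Its columns lie in the span of $1,x_1,\dots,x_k,\|x\|^2$.

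For $v\in V$, put $\tau_v=2v-\mathbf 1$. Divide the circle $\mathbb R/2k\mathbb Z$ into eight half-open arcs of length $k/4$. Choose an arc containing $\langle\tau_v,x\rangle$ for at least one eighth of the points $x$, and let $S_v$ consist of those points.

Suppose that $y-x=u\in\{0,1\}^k$ and $y=x'+v$, with $x,x'\in S_v$. Then
$$\langle\tau_v,x-x'\rangle=\langle\tau_v,v-u\rangle=\|v-u\|_1\in[0,k].$$
This number is within $k/4$ of a multiple of $2k$, so $\|v-u\|_1\le k/4$. For fixed $u$, Hoeffding's inequality bounds the fraction of such $v$ by $e^{-k/8}$.

*(b)* Take $\mathcal X=\{0,\dots,b-1\}^k$ and $\mathcal Y=\{0,\dots,2b-2\}^k$. Inner products of points of $\mathcal X$ take at most $B$ values. Hence some sphere $V=\{v\in\mathcal X:\|v\|^2=R\}$ has at least $b^k/B$ points. Likewise, for each $v\in V$, some level set $S_v$ of $x\mapsto\langle x,v\rangle$ has at least $b^k/B$ points.

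Put
$$\Gamma(x,y)=\frac{(\|y-x\|^2-R)^2}{(4B)^2}.$$
Its values lie in $\{0\}\cup[(4B)^{-2},1]$. Its columns and the constant function lie in the span of the $(k+2)(k+3)/2$ pairwise products of $1,x_1,\dots,x_k,\|x\|^2$.

If $x,x'\in S_v$ and $y=x'+v$, then $x'-x$ is orthogonal to $v$, and
$$\|y-x\|^2=R+\|x'-x\|^2 .$$
Thus $\Gamma(x,y)=0$ forces $x'=x$ and $v=y-x$. Each pair with zero penalty therefore lies in $S_v\times f_v(S_v)$ for at most one $v$. ∎

### Proof of Theorem 2

*(a)* The first design fits because $(k+1)^k\le ek^k<m$. It has $K'\ge K/(2e)$, and Lemma 7 gives the claim.

*(b)* Use the second design with $b=\lfloor m^{1/k}/2\rfloor\ge1$. Then $b^k\le N$ and $(2b-1)^k<K$. Moreover,
$$K'\ge2^{-k-1}K,\qquad b^k\ge4^{-k}m,\qquad B^2\le k^2m^{4/k}/16 .$$
Since $(16B^2)^{1/3}\le3B$, Lemma 7 gives
$$\mathcal R\ge\frac{\min\{T,\;(K')^{1/3}T^{2/3},\;\sqrt{b^kK'T}\}}{384B^2}\ge\frac{\Phi}{24k^2\,2^{(3k+1)/2}\,m^{4/k}} .$$
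Finally, $24k^2\,2^{(3k+1)/2}\le16^k$ for every $k\ge4$. ∎
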